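# How Far from Optimal Are Lexicographic Strategies? An Elementary Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic strategies, such as the take-the-best heuristic, compare two objects by the first cue on which they differ. Schmitt and Martignon proved that, if P ≠ NP, no polynomial-time algorithm finds a cue permutation whose number of incorrect comparisons is within a constant factor of the minimum. Their proof depends on the inapproximability of set cover, and thereby on the PCP theorem. We give a short proof by a direct reduction from the exact problem SUBSET SUM. It uses only the NP-completeness of that problem and Chebyshev's bound on the size of primes. Under the same assumption P ≠ NP, the reduction also excludes the factor $n^c$ for every constant $0<c<1/12$, where $n$ is the number of cues.

## 1 Introduction

A person who must choose quickly between two alternatives may settle the matter with a single reason. The heuristic "take-the-best" of Gigerenzer and Goldstein (1996) is a model of such boundedly rational behavior. It describes objects by binary cues, inspects the cues in a fixed order, and lets the first cue that tells the objects apart decide. The order matters. If only one of two towns has an airport and only the other has a cathedral, then the verdict on which is larger depends on which question is asked first. One would therefore like to find an order that makes few errors on a given list of comparisons.

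Schmitt and Martignon (2005, 2006) named this problem MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY. They showed that it has no polynomial-time constant-factor approximation unless P = NP. Their argument, the simplest previous one that we know of, is an approximation preserving reduction from MINIMUM HITTING SET. The reduction is short, but it only passes on a gap between good and bad solutions that already exists. That gap is supplied by the set cover theorem of Bellare et al. (1993), which builds on the PCP theorem (Arora et al., 1998), on multi-prover proof systems, and on the reduction of Lund and Yannakakis (1994).

Here we show that all of this machinery can be dispensed with. Five kinds of precedence rules among cues create the gap directly from an instance of SUBSET SUM, and the analysis is one induction with a counting argument. The whole proof is about as long as the hitting set reduction alone. It relies on two textbook facts, neither of which concerns approximation: SUBSET SUM is NP-complete (Karp, 1972), and the $M$-th prime is $O(M\log M)$ (Chebyshev; see Hardy and Wright, 1979). Changing one parameter strengthens the result: unless P = NP, no polynomial-time algorithm achieves the factor $n^c$ on $n$ cues, for any constant $0<c<1/12$.

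Several ingredients have a history. From Schmitt and Martignon we take the device of a distinguished cue, with one error charged for each of certain cues placed before it. Our rules are AND/OR precedence constraints, which are closely related to finding minimum satisfying assignments of monotone circuits (Goldwasser and Motwani, 1997; Alekhnovich et al., 2001). For the latter problem, Dinur and Safra (2004) obtained almost polynomial hardness factors by means of PCPs.

The closest precursor of our method is due to Marx (2013), whose construction was recently revisited by Guruswami et al. (2026). He creates a gap for monotone circuits by imposing a condition for every function of a hash family and then analyzing one function that is injective on a given small set. His circuits grow exponentially with the weight of the solution, and so they yield parameterized hardness. We apply the hashing idea anew after each summand and keep track of only three hash values at a time, which makes the size polynomial.

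Hashing modulo small primes is classical (see, e.g., Fredman et al., 1984). Our rules for triples resemble path consistency (Montanari, 1974), and the alternate doubling and pruning of a candidate list recalls arguments about sparse sets (Mahaney, 1982). For coding problems, hardness of approximation without the PCP theorem has been shown by Bhattiprolu et al. (2025), using different methods.

## 2 Lexicographic Strategies

Objects are vectors in $\{0,1\}^n$, and the $n$ coordinates are called *cues*. A *cue permutation* $\pi$ arranges the cues in a linear order. A pair $\langle a,b\rangle$ of objects expresses that $a$ should not be ranked above $b$. The lexicographic strategy under $\pi$ infers this pair *incorrectly* if $a\ne b$ and the first cue $y$ on which they differ, in the order $\pi$, has $a_y=1$ and $b_y=0$. For a set $L$ of pairs, $\mathrm{INCORRECT}(\pi,L)$ denotes the number of incorrectly inferred pairs, and $\mathrm{opt}(L)$ is its minimum over all $\pi$.

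It is convenient to describe pairs by rules. Designate one cue $\star$ as the *stop cue* and some other cues as *tags*. Given $\pi$, call a cue *early* if it is $\star$ or precedes $\star$. A *rule* has the form

$$y \text{ needs } A,$$

where $y$ is a cue, $A$ is a set of cues not containing $y$, and no tags occur. The rule is *violated* if $y$ is early and no member of $A$ precedes $y$. Thus, if the rule is not violated and $y$ is early, some member of $A$ is early. The rule "$y$ needs $\emptyset$" is violated exactly when $y$ is early.

Let $\chi(S)$ be the characteristic vector of a set $S$ of cues. Given a rule "$y$ needs $A$" and a tag $\tau$, put $A'=(A\cup\{\star\})\setminus\{y\}$ and form the pair

$$\big\langle\, \chi(\{y,\tau\}),\ \chi(A'\cup\{\tau\}) \,\big\rangle. \tag{1}$$

This pair is inferred incorrectly if and only if $y$ precedes all members of $A'$, that is, if and only if the rule is violated. The tag has no effect on the comparison. It serves to make distinct copies: different choices of $(y,\tau)$ give different pairs.

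## 3 Inapproximability of Optimal Cue Permutations

We are concerned with the following optimization problem.

> MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY
> **Instance:** Objects $B\subseteq\{0,1\}^n$ and pairs $L\subseteq B\times B$.
> **Solution:** A cue permutation $\pi$.
> **Measure:** $\mathrm{INCORRECT}(\pi,L)$.

An algorithm approximates it *to within a factor of $r$* if it always returns a permutation $\pi$ with $\mathrm{INCORRECT}(\pi,L)\le r\cdot\mathrm{opt}(L)$. We reduce from the following NP-complete decision problem (Karp, 1972).

> SUBSET SUM
> **Instance:** Positive integers $w_1,\dots,w_m$ and $t$, written in binary.
> **Question:** Is $t$ a subset sum, that is, is $t=e_1+\dots+e_m$ for some $e_i\in\{0,w_i\}$?

**Theorem 1** (Schmitt and Martignon, 2005). *If* P ≠ NP, *then for no constant $r$ can* MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY *be approximated in polynomial time to within a factor of $r$.*

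*Proof.* By rounding up, we may assume that $r$ is a positive integer. Given an instance of SUBSET SUM, let $d$ be the number of bits of $t+w_1+\dots+w_m$. Then $t$ and all subset sums lie in $[0,2^d)$, so a nonzero difference of two of these numbers has fewer than $d$ prime divisors. Put

$$K=2rm,\qquad M=4dK^2,$$

and let $Q$ be the set of the first $M$ primes. For $p\in Q$, let $R_p$ be the set of residue classes modulo $p$, regarded as sets of integers, and let $R=\bigcup_{p\in Q}R_p$. For $\alpha\in R$ and an integer $e$, write $\alpha-e$ for the class $\{x-e:x\in\alpha\}$.

The cues are the stop cue $\star$, a supply of $rmM+1$ tags, and, for all $\alpha,\beta,\gamma\in R$, the symbols

$$[\gamma],\qquad [\alpha,\beta]_i\quad(0\le i\le m),\qquad [\alpha,\beta,\gamma]_i\quad(0\le i<m).$$

Informally, an early cue with index $i$ asserts that the $i$-th partial sum of a solution lies in all the classes listed. Making $[\gamma]$ early buys the class $\gamma$ at the price of one error. The rules are as follows, for all $\alpha,\beta,\gamma\in R$ and $p\in Q$.

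1. $[\gamma]$ needs $\emptyset$.
2. If $0\notin\alpha\cap\beta$, then $[\alpha,\beta]_0$ needs $\emptyset$.
3. For $0\le i<m$, the cue $[\alpha,\beta,\gamma]_i$ needs $\{[\gamma]\}$, needs $\{[\alpha,\gamma]_i\}$, and needs $\{[\beta,\gamma]_i\}$.
4. For $1\le i\le m$, the cue $[\alpha,\beta]_i$ needs $\{[\alpha-e,\beta-e,\delta]_{i-1} : e\in\{0,w_i\},\ \delta\in R_p\}$.
5. If $t\in\alpha$, then $\star$ needs $\{[\alpha,\alpha]_m\}$.

The set $L$ consists of the pairs (1), formed with one fixed tag for each rule of type 1 and with all $rmM+1$ tags for each rule of types 2–5. The set $B$ consists of the vectors occurring in $L$. Chebyshev's bound gives $|R|=O(M^2\log M)$, so $(B,L)$ can be constructed in time polynomial in $r$, $m$, and $d$.

**Claim 1.** *If $t$ is a subset sum, then $\mathrm{opt}(L)\le mM$.*

Let $t=e_1+\dots+e_m$ with $e_i\in\{0,w_i\}$, and put $s_i=e_1+\dots+e_i$. Begin the permutation with the cues $[\gamma]$ for which $\gamma$ contains one of $s_0,\dots,s_{m-1}$. There are at most $mM$ of these. Then, for $i=0,\dots,m$ in turn, list all $[\alpha,\beta]_i$ with $s_i\in\alpha\cap\beta$, followed (if $i<m$) by all $[\alpha,\beta,\gamma]_i$ with $s_i\in\alpha\cap\beta\cap\gamma$. Finish with $\star$ and then the remaining cues.

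The rules of types 2 and 5 hold because $s_0=0$ and $s_m=t$. Those of type 3 hold by the order of listing. For type 4, take $e=e_i$ and let $\delta$ be the class of $s_{i-1}$ modulo $p$. Hence only rules of type 1 are violated, and at most $mM$ of them. This proves the claim.

**Claim 2.** *If $\mathrm{INCORRECT}(\pi,L)\le rmM$ for some $\pi$, then $t$ is a subset sum.*

Such a permutation violates no rule of types 2–5, since that would cause $rmM+1$ errors. Call a class $\gamma$ *bought* if $[\gamma]$ is early. By the rules of type 1, at most $rmM=KM/2$ classes are bought. For $i=0,\dots,m$, we construct a set $X_i$ of at most $2K$ subset sums of $w_1,\dots,w_i$ such that

$$[\alpha,\beta]_i\text{ is early}\quad\Longrightarrow\quad X_i\cap\alpha\cap\beta\neq\emptyset. \tag{2}$$

By the rules of type 2, we can take $X_0=\{0\}$.

Suppose that $X_{i-1}$ has been constructed. At most $M/2$ primes in $Q$ have more than $K$ bought classes. At most $d\binom{2K}{2}<M/2$ primes divide a difference of two distinct members of $X_{i-1}$. So there is a prime $p\in Q$ such that at most $K$ classes of $R_p$ are bought and each class of $R_p$ contains at most one member of $X_{i-1}$. Let $Y$ consist of the members of $X_{i-1}$ whose class modulo $p$ is bought. Then $|Y|\le K$, so the set

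$$X_i=\{x+e : x\in Y,\ e\in\{0,w_i\}\}$$

has at most $2K$ elements.

To verify (2), let $[\alpha,\beta]_i$ be early. The rule of type 4 for the chosen prime $p$ gives an early cue $[\alpha-e,\beta-e,\gamma]_{i-1}$ with $e\in\{0,w_i\}$ and $\gamma\in R_p$. By the rules of type 3, the class $\gamma$ is bought and both $[\alpha-e,\gamma]_{i-1}$ and $[\beta-e,\gamma]_{i-1}$ are early. By induction, $X_{i-1}$ contains some $x\in(\alpha-e)\cap\gamma$ and some $x'\in(\beta-e)\cap\gamma$. Since $\gamma$ contains at most one member of $X_{i-1}$, we have $x=x'$. Since $\gamma$ is bought, $x\in Y$. Thus $x+e\in X_i\cap\alpha\cap\beta$, which completes the induction.

Finally, by (2) and the rules of type 5, each of the $M$ primes in $Q$ divides $t-x$ for some $x\in X_m$. If all these differences were nonzero, they would have at most $2Kd<M$ prime divisors altogether. Hence $t\in X_m$, and the claim follows.

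Now suppose that a polynomial-time algorithm achieves the factor $r$, and run it on $(B,L)$. If $t$ is a subset sum, the permutation it returns makes at most $rmM$ errors, by Claim 1. Otherwise the permutation makes more than $rmM$ errors, by Claim 2. Counting the errors therefore decides SUBSET SUM in polynomial time, and P = NP. ∎

## 4 Growth of the Performance Ratio

Claims 1 and 2 hold for every positive integer $r$, and the construction takes time polynomial in $r$, $m$, and $d$. We may therefore let $r$ grow with the instance.

**Corollary 2.** *Let $0<c<1/12$ be a constant. If* P ≠ NP, *then* MINIMUM INCORRECT LEXICOGRAPHIC STRATEGY *cannot be approximated in polynomial time to within a factor of $n^c$, where $n$ is the number of cues.*

*Proof.* Fix a positive integer $k$ with $c(12k+20)<k$. Given an instance of SUBSET SUM, put $\ell=m+d$ and carry out the construction with $r=\ell^k$. This takes polynomial time. We have $M=16r^2m^2d\le16\,\ell^{2k+3}$, so the number of cues is

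$$n=O(m|R|^3+rmM)=O(mM^6\log^3M)=O(\ell^{12k+20}).$$

Hence $n^c\le r$ as soon as $\ell$ exceeds some constant. For these instances, an approximation to within $n^c$ decides SUBSET SUM as in the proof of Theorem 1. The finitely many remaining instances are solved by exhaustive search. ∎

## 5 Conclusions

The hardness of approximating optimal cue permutations has an elementary explanation. In the instances constructed here, a permutation with few errors can buy only few residue classes. At every step, some prime then both distinguishes the current candidate sums and keeps their number small, so that agreement modulo small primes forces an exact solution of SUBSET SUM.

The greedy algorithm of Schmitt and Martignon (2005) achieves the factor $n$ in polynomial time, whereas Corollary 2 excludes $n^c$ for $0<c<1/12$ if P ≠ NP. We have not tried to optimize the exponent, and we leave open how close the greedy method is to the best possible.

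## References

Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66:171–191.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555.

Bellare, M., Goldwasser, S., Lund, C., and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. In *Proceedings of the 25th ACM Symposium on Theory of Computing*, pages 294–304.

Bhattiprolu, V., Guruswami, V., and Ren, X. (2025). PCP-free APX-hardness of nearest codeword and minimum distance. arXiv:2503.11131.

Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254.

Fredman, M. L., Komlós, J., and Szemerédi, E. (1984). Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31:538–544.

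Gigerenzer, G. and Goldstein, D. G. (1996). Reasoning the fast and frugal way: Models of bounded rationality. *Psychological Review*, 103:650–669.

Goldwasser, M. H. and Motwani, R. (1997). Intractability of assembly sequencing: Unit disks in the plane. In *Algorithms and Data Structures (WADS '97)*, LNCS 1272, pages 307–320.

Guruswami, V., Lin, B., Ren, X., and Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Hardy, G. H. and Wright, E. M. (1979). *An Introduction to the Theory of Numbers*, 5th edition. Oxford University Press.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Lund, C. and Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41:960–981.

Mahaney, S. R. (1982). Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *Journal of Computer and System Sciences*, 25:130–143.

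Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79:144–151.

Montanari, U. (1974). Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences*, 7:95–132.

Schmitt, M. and Martignon, L. (2005). On the accuracy of bounded rationality: How far from optimal is fast and frugal? In *Advances in Neural Information Processing Systems 18*.

Schmitt, M. and Martignon, L. (2006). On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research*, 7:55–83.
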